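# Bayesian Variable Selection That Dominates the James–Stein Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the mean response under squared error loss in normal linear regression with known variance and a fixed design of rank $p\ge3$. We construct an improper variable selection prior on the principal components whose Bayesian model averaging (BMA) estimator is admissible and has smaller risk than the original James–Stein estimator at every parameter value. The same estimator is asymptotically minimax, with the exact constant, when $r$ component coefficients are nonzero, simultaneously for all $1\le r=o(p)$. A second prior selects among arbitrary subspaces, such as those spanned by subsets of the original covariates. Its estimator is also admissible and dominates James–Stein, and it satisfies an oracle inequality up to a constant factor and a logarithm of the signal size. Domination does have a cost for the full posterior. In units of the error variance and for large $p$, the best worst-case posterior squared error on $r$-sparse vectors among dominating priors has order $\sqrt p+r\log(ep/r)$.

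*Key words and phrases:* Admissibility; Bayesian model averaging; James–Stein estimator; principal components; sharp adaptive minimaxity

## 1 Introduction

### 1.1 Motivation

Lee and Oh (2010) forecast summer rainfall from 29 observations and 10,512 covariates by regression on principal components. For a fixed nonzero sparse signal, with the number of components proportional to the sample size, they show that the James–Stein estimator is inconsistent while BMA is consistent. They conclude that variable selection is essential. On their rainfall data, however, James–Stein has a slightly smaller cross-validation error than BMA, 0.4556 against 0.4660.

Their comparison rests on sparsity, which 29 observations can hardly confirm. This suggests a stronger question. Is there a variable selection prior whose BMA estimator beats James–Stein *whatever the truth is*, and is still optimal when the truth is sparse?

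The two requirements have separate literatures. Kubokawa (1991) proved that the admissible estimator given by Stein's harmonic prior dominates James–Stein. Further improvements appear in Shao and Strawderman (1994) and Maruyama and Takemura (2025). These estimators are spherically symmetric, so their maximum risk over vectors with one nonzero coordinate equals that of least squares.

For sparse vectors, Johnstone and Silverman (2004) and Castillo and van der Vaart (2012) obtain optimal rates by Bayesian methods. Abramovich et al. (2006) and Su and Candès (2016) attain the exact minimax constant adaptively, and Song (2020) studies sharp constants for shrinkage priors. These results do not give domination of James–Stein.

The closest work is the minimax multiple shrinkage of George (1986), together with the risk bounds for mixtures of Leung and Barron (2006), and the minimax thresholding rules of Zhou and Hwang (2005) and Maruyama (2014). The estimator dominated there is least squares. James–Stein leaves much less room, because it is within two units of the Bayes risk under every prior $N(0,vI_p)$.

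### 1.2 PCA Regression

Let $y_n=X_n\beta_n+\epsilon_n$, where $\epsilon_n\sim N(0,\sigma^2I_n)$, $\sigma^2$ is known, and $X_n$ is a fixed $n\times q_n$ matrix of rank $p\ge3$. Put $\mu_n=X_n\beta_n$, and let the columns of $U_n$ be the $p$ normalized principal components. As in Lee and Oh (2010), $x=U_n^Ty_n/\sigma$ and $\theta=U_n^T\mu_n/\sigma$ satisfy

$$x\sim N(\theta,I_p),\qquad \frac1n\|\hat\mu_n-\mu_n\|^2=\frac{\sigma^2}{n}\|\hat\theta-\theta\|^2, \tag{1}$$

where $\hat\mu_n=\sigma U_n\hat\theta$. We write $R(\theta,\hat\theta)=\mathrm E_\theta\|\hat\theta-\theta\|^2$. The estimator of James and Stein (1961) is

$$\hat\theta^{JS}=\Big(1-\frac{p-2}{\|x\|^2}\Big)x .$$

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and

$$a=\frac{p-2}{2},\qquad k=2+\frac{\sqrt a}{2},\qquad z=\frac{\|x\|^2}{2}.$$

### 1.3 Methodologies and Main Results

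We first modify the harmonic prior so that its estimator beats James–Stein by an explicit margin (Theorem 1). We then give a linear condition under which a further component can be added to this prior without using up the margin (Theorem 2).

A variable selection prior satisfies the condition. Its BMA estimator is admissible, and

$$R(\theta,\hat\theta^{BMA})<R(\theta,\hat\theta^{JS})\quad\text{for all }\theta\text{ and all }p\ge3,$$

$$\sup_{\|\theta\|_0\le r}R(\theta,\hat\theta^{BMA})=(2+o(1))\,r\log(p/r)\quad\text{for }1\le r=o(p).$$

The second line is the minimax risk, and the prior does not depend on $r$ (Theorem 3 and Corollary 1). Theorem 4 treats arbitrary lists of models, and Theorem 5 determines the cost for the posterior.

Sections 2 and 3 state the results without and with covariate selection. The proofs are collected in Section 4.

## 2 Regression without Covariate Selection

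For $0<B\le1$ and $\gamma\in\mathbb R^p$, let

$$N_{B,\gamma}=N\big(\gamma/\sqrt B,\ (B^{-1}-1)I_p\big).$$

The harmonic prior of Stein (1981) is $\int_0^1N_{B,0}B^{-2}dB$. For a small constant $\tau$, put $\kappa=\tau/\sqrt a$ and

$$\pi_0=\kappa\delta_0+\int_0^1N_{B,0}\,B^{-2}(1-\tau^2B^k)\,dB. \tag{2}$$

We omit the factor $(2\pi)^{-p/2}$ from all marginal densities. The marginal of $\pi_0$ is then

$$m_0=\kappa e^{-z}+I_0-\tau^2I_k,\qquad I_j=I_j(z)=\int_0^1B^{a+j-1}e^{-Bz}dB.$$

Let $\hat\theta^0$ be the posterior mean under $\pi_0$.

**Theorem 1.** There is an absolute constant $\tau\in(0,1/2]$ such that, for all $p\ge3$ and all $\theta$,

$$R(\theta,\hat\theta^0)\le R(\theta,\hat\theta^{JS})-2\tau^2k^2\,\mathrm E_\theta\Big(\frac{I_k}{z\,m_0}\Big).$$

We fix this $\tau$ from now on.

**Remark 1.** Adding an atom to the harmonic prior is a suggestion of Stein; see Maruyama (2004). In (2), the atom provides a margin near the origin, and the factor $1-\tau^2B^k$ provides one far from it.

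## 3 Regression with Covariate Selection

### 3.1 A Condition for Domination

For a finite measure $G$ on $\mathbb R^p$, let $\hat\theta^G$ be the posterior mean under

$$\pi_G=\pi_0+\frac{\tau^2}{4}\iint N_{B,\gamma}\,B^{k-2}\,dB\,G(d\gamma). \tag{3}$$

**Theorem 2.** There is an absolute constant $C_0\ge1$ with the following property. Let $p\ge3$, and suppose that for every $y\in\mathbb R^p$,

$$\int\Big\{\|\gamma\|^2-\gamma^Ty+C_0\big(1+\min(\|\gamma\|,\sqrt p)\big)\Big\}e^{\gamma^Ty-\|\gamma\|^2/2}\,G(d\gamma)\le1. \tag{4}$$

Then $\hat\theta^G$ is admissible, and $R(\theta,\hat\theta^G)<R(\theta,\hat\theta^{JS})$ for every $\theta$.

**Remark 2.** The measures satisfying (4) form a convex set. The condition therefore plays the part for James–Stein that superharmonicity plays for least squares in Stein (1981) and George (1986). The differential operator behind it is that of Brown (1971).

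### 3.2 Selection of Principal Components

Put $\lambda=2C_0$ and $\nu=4(C_0+1)$, and define

$$f(t)=\frac{\nu-1}{2}(1+|t|)^{-\nu},\qquad h(t)=\Big(1+\frac t{\sqrt p}\Big)^{-\lambda\sqrt p}.$$

For a sufficiently large absolute constant $D$, take

$$G(d\gamma)=h(\|\gamma\|)\sum_{\emptyset\ne S\subset\{1,\dots,p\}}\frac{|S|!}{(Dp)^{|S|}}\prod_{i\in S}f(\gamma_i)\,d\gamma_i\prod_{i\notin S}\delta_0(d\gamma_i). \tag{5}$$

Under (3) and (5), the selected components have heavy-tailed slabs. The others have a normal spike whose variance is learned from the data. Write $\hat\theta^{BMA}$ for the posterior mean.

With $\theta_{(1)}^2\ge\dots\ge\theta_{(p)}^2$, define the usual penalized benchmark [Abramovich et al. (2006)]

$$R_*=R_*(\theta)=\min_{0\le r\le p}\Big\{\sum_{i>r}\theta_{(i)}^2+2r\log\frac{ep}{r}\Big\},$$

where the penalty is zero for $r=0$. Note that $R_*\le2p$.

**Theorem 3.** Under model (1) with prior (3) and (5), the following hold for all $p\ge3$.

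(a) $\hat\theta^{BMA}$ is admissible, and $R(\theta,\hat\theta^{BMA})<R(\theta,\hat\theta^{JS})$ for every $\theta$.

(b) For every $\theta$,

$$R(\theta,\hat\theta^{BMA})^{1/2}\le R_*^{1/2}\Big(1+\frac{C}{\sqrt{\log(2ep/R_*)}}\Big)+C,$$

where the first term is zero if $R_*=0$.

**Corollary 1.** As $p\to\infty$, the ratio of the maximum risk of $\hat\theta^{BMA}$ to the minimax risk tends to one on each of the following sets.

(a) $\{\|\theta\|_0\le r\}$, where $1\le r=o(p)$.

(b) $\{\sum_i|\theta_i|^\alpha\le p\epsilon\}$, where $0<\alpha<2$ is fixed, $\epsilon\to0$ and $p\epsilon\{\log(1/\epsilon)\}^{-\alpha/2}\to\infty$.

**Remark 3.** For fixed $r$ and $p=n$, the risk for $\mu_n$ in (1) is at most $(2+o(1))\sigma^2r\log n/n$. The corresponding bound of Lee and Oh (2010) has order $n^{-1/2}$ up to logarithms.

**Remark 4.** We do not claim domination of the positive-part James–Stein estimator. Also, the constants $\tau$, $C_0$ and $D$ given by the proofs are very conservative and are not meant as practical choices.

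### 3.3 Selection among Arbitrary Models

Let $H$ be a measure of mass at most one on the unit sphere. Define $G_H$ as the image of

$$D^{-1}f(t)h(t)\,dt\,H(du),\qquad t>0, \tag{6}$$

under the map $(t,u)\mapsto tu$.

**Theorem 4.** Let $p\ge3$.

(a) For every such $H$, the estimator $\hat\theta^{G_H}$ is admissible and has smaller risk than $\hat\theta^{JS}$ at every $\theta$.

(b) Let $E_l$ be countably many subspaces, with dimensions $d_l\ge1$ and weights $w_l>0$ satisfying $\sum_lw_l\le1$. Take $H=\sum_l(w_le^{-d_l})^4H_l$, where $H_l$ is uniform on the unit sphere of $E_l$. Then, for every $\theta$,

$$R(\theta,\hat\theta^{G_H})\le C\inf_l\Big\{\mathrm{dist}(\theta,E_l)^2+\log\frac1{w_l}+d_l\log(e+\|\theta\|)\Big\}.$$

**Remark 5.** Take the nonzero spans of subsets $S$ of the columns of $U_n^TX_n$, with $w_S=e^{-|S|}/\binom{q_n}{|S|}$. If $\beta_n$ has at most $r\ge1$ nonzero coordinates, the risk for $\mu_n$ is at most

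$$\frac{C\sigma^2r}{n}\Big\{\log\frac{eq_n}r+\log\Big(e+\frac{\|\mu_n\|}\sigma\Big)\Big\}.$$

No condition on the design is needed beyond $p\ge3$.

### 3.4 The Posterior

For a prior $\pi$, define the posterior squared error

$$\bar R(\theta,\pi)=\mathrm E_\theta\int\|\theta'-\theta\|^2\,\pi(d\theta'\mid x).$$

**Theorem 5.**

(a) The prior (3) with (5) satisfies $\bar R(\theta,\pi_G)\le C\{\sqrt p+R_*(\theta)\}$ for all $p\ge3$ and all $\theta$.

(b) Let $p\ge256$. Let $\pi$ be any prior with an everywhere finite marginal density whose posterior mean has risk at most $R(\theta,\hat\theta^{JS})$ for every $\theta$. Then $\bar R(0,\pi)\ge c\sqrt p$.

**Remark 6.** The minimax risk on $r$-sparse vectors is at least $cr\log(ep/r)$ [Birgé and Massart (2001)]. Hence $\sqrt p+r\log(ep/r)$ is the optimal order of $\sup_{\|\theta\|_0\le r}\bar R$ among the priors in (b).

## 4 Proofs of Main Results

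We write $Z=x-\theta$ and $y=\sqrt B\,x$. A posterior mean with marginal $m$ equals $x+\nabla\log m$, and by Stein (1981) its risk is

$$p+\mathrm E_\theta\big(2\Delta\log m+\|\nabla\log m\|^2\big). \tag{7}$$

For the priors (2) and (3), $\int e^{-\|x-\theta'\|^2/4}\pi(d\theta')$ is bounded in $x$, and $m\ge\kappa e^{-z}$. By Jensen's inequality, the posterior second moment grows at most quadratically in $x$. This gives the integrability needed for (7).

### 4.1 Proof of Theorem 1

Define $g=e^{-z}/I_0$, $\rho=I_k/I_0$ and $\psi=z-a+g$. We have

$$I_j'=-I_{j+1},\qquad zI_{j+1}=(a+j)I_j-e^{-z}. \tag{8}$$

The ratio $I_1/I_0$ is a posterior mean of $B$, and its derivative is minus a variance. Thus $\psi=z(1-I_1/I_0)$ is nonnegative and increasing. Equation (8) also gives $zg'=-g\psi$ and $z\rho'=-k\rho+g(1-\rho)$, and therefore

$$z(z\rho')'+gz\rho'=k^2\rho-g(1-\rho)(k+\psi). \tag{9}$$

**Lemma 1.** Let $z=a+u\sqrt a$ with $u\ge0$. Then

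$$g\le C\sqrt a\,(1+u)e^{-u/\sqrt2},\qquad \rho\ge c(1+u)^{-2}e^{-u/2}.$$

If $u\le2$, then also $g\ge c\sqrt a$.

*Proof.* The median of a gamma distribution is below its mean, so $z^aI_0\in[\Gamma(a)/2,\Gamma(a)]$. By Stirling's formula, $g$ is within constant factors of

$$\sqrt a\,\exp\big[-a\{u/\sqrt a-\log(1+u/\sqrt a)\}\big].$$

The quantity $a\{\cdots\}$ increases with $a$ and is at most $u^2/2$. Evaluating it at $a=1/2$ gives the upper bound on $g$, and the bound $u^2/2$ gives the lower one.

Since $g$ decreases, Jensen's inequality gives

$$\rho\ge(I_1/I_0)^k\ge(a/z)^k\{1-g(a)/a\}^k.$$

The last factor is bounded below, because $g(a)<a$, $g(a)\le C\sqrt a$ and $k\le C\sqrt a$. Finally, $(a/z)^k\ge(1+\sqrt2u)^{-2}e^{-u/2}$. □

*Proof of Theorem 1.* Write $m_0=NI_0$, where $N=1+\kappa g-\tau^2\rho\ge\max(1/2,\kappa g)$. Then $\hat\theta^0=\{1-(a-\phi)/z\}x$, with

$$\phi=g+\phi_1+\phi_2,\qquad \phi_1=-\kappa g\psi/N,\qquad \phi_2=-\tau^2z\rho'/N. \tag{10}$$

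By (7),

$$R(\theta,\hat\theta^0)-R(\theta,\hat\theta^{JS})=2\,\mathrm E_\theta\{(\phi^2+2z\phi')/z\}.$$

The law of $z$ is a Poisson mixture over $j\ge0$ of $\mathrm{Gamma}(a+1+j)$ laws. Dividing that density by $z$ gives a constant times the $\mathrm{Gamma}(a+j)$ density, whose expectation we denote by $\mathrm E_j$. It therefore suffices to prove, for every $j\ge0$,

$$A_j:=\mathrm E_j(\phi^2+2z\phi')\le-\tau^2k^2\,\mathrm E_j(\rho/N). \tag{11}$$

We use the identity $\mathrm E_j(zF')=\mathrm E_j\{(z-a-j)F\}$. It gives

$$\mathrm E_j(g^2+2zg')=-j\,\mathrm E_jg,\qquad \mathrm E_j(g\phi_1+z\phi_1')=\mathrm E_j\{\phi_1(\psi-j)\}.$$

Direct differentiation gives

$$g\phi_2+z\phi_2'=-\tau^2\{z(z\rho')'+gz\rho'\}/N-\phi_2(\phi_1+\phi_2).$$

Combining these with (9), we get

$$A_j=\mathrm E_j\Big[-jg+\phi_1^2-\phi_2^2+2\phi_1(\psi-j)-\frac{2\tau^2}N\{k^2\rho-g(1-\rho)(k+\psi)\}\Big].$$

Since $\phi_1^2\le\kappa g\psi^2/N$,

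$$A_j\le\mathrm E_j\Big[-jg+4\kappa jg\psi-\frac{\kappa g\psi^2}N+\frac{2\tau^2g(k+\psi)}N-\frac{2\tau^2k^2\rho}N\Big].$$

So (11) follows from the two inequalities

$$\mathrm E_j(4\kappa jg\psi)\le\mathrm E_j(jg/2+\tau^2k^2\rho/N), \tag{12}$$

$$\mathrm E_j\{2\tau^2g(k+\psi)/N\}\le\mathrm E_j(jg/2+\kappa g\psi^2/N). \tag{13}$$

For (12), put $L=1/(8\kappa)$ and $F=g(\psi-L)_+$, so that $4\kappa g\psi\le g/2+4\kappa F$. Since $zF'\ge-\psi F$ and $z-a\le\psi$,

$$4\kappa j\,\mathrm E_jF=4\kappa\,\mathrm E_j\{(z-a)F-zF'\}\le8\kappa\,\mathrm E_j\big(g\psi^2\mathbf 1_{\psi>L}\big).$$

For small $\tau$, the event $\psi>L$ forces $z=a+u\sqrt a$ with $u\ge c/\tau$, and then $N\le2$. By Lemma 1,

$$8\kappa g\psi^2\le C\tau a(1+u)^3e^{-u/\sqrt2},\qquad \tau^2k^2\rho/N\ge c\tau^2a(1+u)^{-2}e^{-u/2}.$$

If $\tau$ is small enough, the first bound is below the second for all $u\ge c/\tau$. This proves (12).

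For (13), use $2\tau^2\psi\le\kappa\psi^2/2+2\tau^3\sqrt a$. It remains to show

$$C\tau^2\sqrt a\,\mathrm E_jg\le\mathrm E_j\{jg/2+\kappa g\psi^2/(2N)\}.$$

This is immediate for $j\ge\sqrt a$ and small $\tau$. Suppose $j<\sqrt a$. The monotonicity of $g$ and $\psi$ gives $g\le C\sqrt a+(a-z)_+$, so the left side is at most $C\tau^2a$. By Stirling's formula, the event $a+\sqrt a\le z\le a+2\sqrt a$ has probability at least $c$. On it, $g\ge c\sqrt a$, $\psi\ge\sqrt a$ and $N\le2$. The right side is thus at least $c\tau a$, and (13) holds for small $\tau$. □

### 4.2 Proof of Theorem 2

Write $\nabla\log m_0=-bx$. Here $b=b(z)$ is the posterior mean of $B$ under $\pi_0$, with the atom counted as $B=1$. It lies in $(0,1]$ and decreases in $z$. For $z\ge a$, (10) and Lemma 1 give $\phi\le g+k\le C\sqrt a$. By monotonicity, for all $z$,

$$b\ge(1-C/\sqrt a)_+\min(1,a/z). \tag{14}$$

Put $K=B^{p/2}e^{-\|y-\gamma\|^2/2}$ and $m_1=\iint B^{k-2}K\,dB\,G(d\gamma)$.

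**Lemma 2.** There is an absolute $C_0\ge1$ such that (4) implies $\Delta m_1+\mathrm{div}(b\,x\,m_1)\le I_{k+1}$.

*Proof.* We may take $x\ne0$. Direct calculation gives

$$\mathrm{div}(xK)=2B\,\partial_BK,\qquad \Delta K+B\,\mathrm{div}(xK)=B(\|\gamma\|^2-\gamma^Ty)K.$$

Since $x^T\nabla b\le0$,

$$\Delta K+\mathrm{div}(bxK)\le B(\|\gamma\|^2-\gamma^Ty)K+2B(b-B)\,\partial_BK.$$

Multiply by $B^{k-2}$ and integrate the last term by parts. The boundary term is $2(b-1)K|_{B=1}\le0$. Hence the integral over $B$ is at most

$$\int_0^1B^{k-2}K\big\{B(\|\gamma\|^2-\gamma^Ty+2)+2(k-1)(B-b)\big\}\,dB. \tag{15}$$

Let $t=\|y\|$. Since $a/z=2aB/t^2$, (14) gives

$$k(B-b)_+\le CB\min\big\{1+(t-\sqrt{2a})_+,\ \sqrt p\big\}.$$

Under the probability measure proportional to $B^{k-1}K\,dB$, the density of $t$ on $(0,\|x\|]$ is proportional to

$$t^{2(a+k)+1}\exp\big(-t^2/2+t\gamma^Tx/\|x\|\big).$$

Put $t_1=\sqrt{2(a+k)+1}+\|\gamma\|$. For $t\ge t_1$, the logarithmic derivative of this density is at most $-(t-t_1)$. So $(t-t_1)_+$ is stochastically smaller than $|N(0,1)|$. Also $t_1\le\sqrt{2a}+C+\|\gamma\|$. Thus (15) is at most

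$$\int_0^1B^{k-1}K\Big\{\|\gamma\|^2-\gamma^Ty+C_0\big(1+\min(\|\gamma\|,\sqrt p)\big)\Big\}\,dB.$$

Now $B^{k-1}K=B^{a+k}e^{-Bz}e^{\gamma^Ty-\|\gamma\|^2/2}$. Integrating over $G$ and applying (4) proves the lemma. □

*Proof of Theorem 2. Domination.* Put $F=\tau^2m_1/(4m_0)$. By (7),

$$R(\theta,\hat\theta^G)-R(\theta,\hat\theta^0)=\mathrm E_\theta\Big\{\frac{2(\Delta F+\nabla\log m_0\cdot\nabla F)}{1+F}-\frac{\|\nabla F\|^2}{(1+F)^2}\Big\}.$$

Lemma 2 and (8) give

$$\Delta F+\nabla\log m_0\cdot\nabla F=\frac{\tau^2}{4m_0}\{\Delta m_1+\mathrm{div}(bxm_1)\}\le\frac{\tau^2(a+k)I_k}{4zm_0}.$$

Since $F\ge0$ and $(a+k)/4<k^2$, Theorem 1 gives strict domination. In particular, the risk of $\hat\theta^G$ is less than $p$.

*Admissibility.* We use the method of Blyth (1951), with a logarithmic cutoff as in Brown and Hwang (1982). Constants in this part may depend on $p$.

Write $\pi_G=\pi_A+\pi_F$, where $\pi_A$ is the integral in (2) and $\pi_F$ is finite. Let $\pi_{A,j}$ be $\pi_A$ with its mixing density multiplied by $H_j^2$, where $H_j(B)=(1+\log B/\log j)_+$. The finite priors $\pi^{(j)}=\pi_{A,j}+\pi_F$ increase with $j\ge2$.

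Let $\varepsilon_j$ be the excess Bayes risk of $\hat\theta^G$ under $\pi^{(j)}$. If $\hat\theta^G$ were inadmissible, strict convexity would give an estimator with smaller risk everywhere, and then $\inf_j\varepsilon_j>0$. So it suffices to show $\varepsilon_j\to0$.

Label marginals and posterior means by their priors. The identity $m_A(\hat\theta_A-\hat\theta^G)+m_F(\hat\theta_F-\hat\theta^G)=0$ and convexity give

$$\varepsilon_j\le\int m_{A,j}\|\hat\theta_{A,j}-\hat\theta_A\|^2dx+\int\Big(1-\frac{m_{A,j}}{m_A}\Big)^2m_F\|\hat\theta_F-\hat\theta^G\|^2dx.$$

The second integral tends to zero by dominated convergence, since $\hat\theta^G$ has finite Bayes risk under $\pi_F$.

For the first, let $B,B'$ be independent posterior draws under $\pi_A$. By the Cauchy–Schwarz inequality, the integrand is

$$2zm_A\frac{\mathrm{Cov}(H_j^2,B)^2}{\mathrm EH_j^2}\le2zm_A\,\mathrm E\big[\{H_j(B)-H_j(B')\}^2(B-B')^2\big].$$

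We have $|H_j(B)-H_j(B')|\le|\log(B/B')|/\log j$, and the difference vanishes unless $\max(B,B')>1/j$. The region $z\le1$ contributes $O(\log^{-2}j)$.

For $z\ge1$, the density of $Bz$ is at most a constant times the $\mathrm{Gamma}(a)$ density, and the radial part of $m_A\,dx$ is at most $C\,dz$. With independent $\mathrm{Gamma}(a)$ variables $V,V'$, this region contributes at most

$$\frac C{\log^2j}\,\mathrm E\Big[\log^2(V/V')\,(V-V')^2\int_1^\infty\mathbf 1_{z<j\max(V,V')}\frac{dz}z\Big]=O\Big(\frac1{\log j}\Big).$$

Hence $\varepsilon_j\to0$. □

### 4.3 Proofs of Theorem 3 and Corollary 1

The function $h$ decreases from $h(0)=1$, and $\log h$ is $\lambda$-Lipschitz. Moreover,

$$-\lambda\sqrt p\le th'(t)/h(t)\le-C_0\min(t,\sqrt p). \tag{16}$$

**Lemma 3.** If $D$ is a sufficiently large absolute constant, the measures (5) and (6) satisfy (4).

*Proof.* Consider (5). Let $Q$ be $e^{\gamma^Ty-\|\gamma\|^2/2}G(d\gamma)$ together with a unit mass at $S=\emptyset$. Let $n_S=\#\{i\in S:|\gamma_i|\le1\}$. By integration by parts in $\gamma_S$ and (16), the left side of (4) is at most

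$$\int_{S\ne\emptyset}\Big(C_0+|S|-\nu\sum_{i\in S}\frac{|\gamma_i|}{1+|\gamma_i|}\Big)dQ\le\int\Big(-\frac\nu4|S|+\frac\nu2n_S\Big)dQ. \tag{17}$$

Choose $y_0$ with $2\cdot4^\nu e^{9/2+3\lambda-y_0}\le1/4$. If $|y_i|>y_0$, fix the other coordinates and compare $|\gamma_i|\le1$ with $\gamma_i\in\mathrm{sign}(y_i)[2,3]$. This gives

$$Q(i\in S,|\gamma_i|\le1)\le Q(i\in S)/4.$$

If $|y_i|\le y_0$, comparing $S$ with $S\setminus\{i\}$ gives

$$Q(i\in S,|\gamma_i|\le1)\le\frac{e^{y_0}}{Dp}\int(|S|+1)\,dQ.$$

Summing over $i$,

$$\int n_S\,dQ\le\frac14\int|S|\,dQ+\frac{e^{y_0}}D\Big(1+2\int|S|\,dQ\Big).$$

Since $\nu\ge8$, (17) is at most one when $D\ge\nu e^{y_0}$.

For (6), fix a direction $u$ and put $dQ=e^{tu^Ty-t^2/2}f(t)h(t)\,dt$ on $t>0$. The same integration by parts gives the bound $D^{-1}\int\{-\nu/4+(\nu/2)\mathbf 1_{t\le1}\}\,dQ$. If $u^Ty>y_0$, this is negative by the first comparison above. Otherwise it is at most $\nu e^{y_0}/(2D)\le1$. □

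Lemma 3 and Theorem 2 prove Theorems 3(a) and 4(a).

For the risk bound, define $\ell(t)=\int e^{\gamma t-\gamma^2/2}f(\gamma)\,d\gamma$. This function is even and increases with $|t|$. Its product with the standard normal density $\varphi$ is $f*\varphi$, a density with finite variance.

**Lemma 4.** Let $\xi\sim N(0,1)$, $t\in\mathbb R$ and $0<\omega\le1$. For an absolute constant $C_1$ that does not depend on $D$,

$$\mathrm E\big[(1+\xi^2)\min\{1,\omega\ell(t+\xi)\}\big]\le C_1\Big[\omega+\min\Big\{1,\frac{t^2}{\log(e/\omega)}\Big\}\Big].$$

*Proof.* Put $L=\log(e/\omega)$. The claim is trivial if $|t|>\sqrt L/10$. Otherwise, the event $|t+\xi|>3\sqrt L$ contributes at most $C\omega$. The rest is at most

$$C\omega\int_{|v|\le3\sqrt L}(1+v^2)e^{tv}(f*\varphi)(v)\,dv.$$

On this range, $e^{tv}\le e+9Lt^2e^{0.3L}$. The claim follows because $\omega L^2e^{0.3L}$ is bounded. □

From now on we also require $D\ge200C_1$.

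*Proof of Theorem 3(b).* Let $r$ attain the minimum in $R_*$. Let $T$ index the $r$ largest coordinates of $\theta$ in absolute value, and put $\beta=\|\theta_{T^c}\|$. Let $s$ be the least positive integer with $2s\log(ep/s)\ge R_*$. Then

$$r\le s\le1+\frac{R_*}{2\log(2ep/R_*)},\qquad R_*^2\le Cps. \tag{18}$$

It suffices to show $R(\theta,\hat\theta^{BMA})^{1/2}\le R_*^{1/2}+C\sqrt s$. The risk is less than $p$ by part (a), so we may assume $s\le c_1p$ for a small absolute constant $c_1$. In particular, $p$ is large.

Put $g_S(\gamma)=h(\|\gamma\|)\prod_{i\in S}f(\gamma_i)$ on $\mathbb R^S$, and

$$F_S(y)=\int e^{\gamma^Ty_S-\|\gamma\|^2/2}g_S(\gamma)\,d\gamma,\qquad F_\emptyset=1.$$

For $S\ne\emptyset$, the unnormalized posterior density of $(B,S)$ is

$$\frac{\tau^2}4\,\frac{|S|!}{(Dp)^{|S|}}\,B^{a+k-1}e^{-Bz}F_S(y). \tag{19}$$

For $S=\emptyset$, the density is between $1$ and $4\tau^{-2}B^{-k}$ times (19), and there is also an atom $\kappa e^{-z}$ at $B=1$.

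For $J$ disjoint from $S$, with $j=|J|$,

$$\exp\Big(\frac{\|y_J\|^2}2-C\sqrt j\,\|y_J\|-Cj\Big)\le\frac{F_{S\cup J}(y)}{F_S(y)}\le\prod_{i\in J}\ell(x_i). \tag{20}$$

The upper bound holds because $h$ decreases and $|y_i|\le|x_i|$. The lower bound follows from $g_{S\cup J}(\gamma)\ge g_S(\gamma_S)e^{-C\sqrt j\|\gamma_J\|}$ and Jensen's inequality.

Let $\mathrm E^*$ average over $x$ and a posterior draw of $(B,S,\gamma)$. Given that draw, the posterior of the parameter is $N(\tilde\theta,(1-B)I_p)$, where $\tilde\theta=(1-B)x+\sqrt B\gamma$. So $R(\theta,\hat\theta^{BMA})\le\mathrm E^*\|\tilde\theta-\theta\|^2$. With $U=\|y_{T\setminus S}\|$,

$$\|\tilde\theta-\theta\|\le\|Z_S\|+\|\gamma_S-y_S\|+(1-B)\|Z\|+\{\beta^2+(U+\|Z_T\|)^2\}^{1/2}. \tag{21}$$

We will also use $\zeta=\|x_{T^c}\|^2-2a$, which satisfies $\mathrm E\zeta^2\le C(p+R_*^2)$.

*Step 1: the selected noise.* Fix $d\le p$, and put $v_i=\min\{1,d\,\ell(x_i)/(Dp)\}$. By (19) and (20), if $|S|\le d$ and $J\subset S$, the posterior probability of $S$ is at most $\prod_{i\in J}\{d\,\ell(x_i)/(Dp)\}$ times that of $S\setminus J$. Hence

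$$\pi_G(i\in S,|S|\le d\mid x)\le v_i,\qquad \pi_G(i\in S,|S|=d\mid x)\le v_i\sum_{\substack{J\not\ni i\\|J|\ge(d-1)/2}}\ \prod_{l\in J}v_l. \tag{22}$$

To check the second bound, let $\mathcal L=\{l:v_l=1\}$. If $|\mathcal L\setminus\{i\}|\ge(d-1)/2$, the sum is at least one and the first bound applies. Otherwise, group the sets $S$ according to $J=S\setminus(\mathcal L\cup\{i\})$, which has at least $(d-1)/2$ elements, and delete $S\setminus\mathcal L$.

We have $\beta^2\le2s\log(ep/s)$. For $d\ge s$, Lemma 4 therefore gives

$$\sum_i\mathrm E\{(1+Z_i^2)v_i\}\le C_1\big[d/D+s+2s\{1+\log(d/s)\}\big].$$

This is at most $d/100$ for $d\ge d_0=C_2s$, where $C_2$ is a large integer. We take $c_1\le1/C_2$, so that $d_0\le p$.

The sum in (22) is independent of $Z_i$. For $d\ge d_0$, its mean is at most $\sum_{j\ge(d-1)/2}(d/100)^j/j!\le C3^{-d}$. Applying the first bound of (22) at $d_0$ and the second at each $d>d_0$, we obtain

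$$\mathrm E^*\|Z_S\|^2\le Cs,\qquad \mathrm E^*|S|^2\le Cs^2. \tag{23}$$

*Step 2: the conditional posteriors.* For $S\ne\emptyset$, we have $\|\nabla\log g_S\|\le C\sqrt{|S|}$. Given $(x,B,S)$, integration by parts gives

$$\mathrm E\|\gamma_S-y_S\|^2=|S|+\mathrm E\{(\gamma_S-y_S)^T\nabla\log g_S\},$$

and hence

$$\mathrm E(\|\gamma_S-y_S\|^2\mid x,B,S)\le C|S|. \tag{24}$$

For $M_S=e^{-\|y_S\|^2/2}F_S$, equations (16) and (24) give

$$y_S^T\nabla\log M_S=\mathrm E\{y_S^T\nabla\log g_S(\gamma)\mid x,B,S\}\ge-C(|S|+\sqrt p).$$

So the conditional density $P_S$ of $B$ on $(0,1)$, given $(x,S)$, satisfies

$$1+\frac{BP_S'}{P_S}\ge a-C(|S|+\sqrt p)-\frac{B\|x_{S^c}\|^2}2. \tag{25}$$

By direct differentiation, this also holds for $S=\emptyset$.

*Step 3: the missed signal.* If $r=0$, then $U=0$, so let $r\ge1$. We need two bounds. First, restricting the integral to $1-B\le p^{-1/2}$ gives, for every real $\zeta$,

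$$\int_0^1B^{a+k-1}e^{(1-B)(a+\zeta/2)}dB\ge cp^{-1/2}e^{-|\zeta|/\sqrt p}. \tag{26}$$

Second, put $a'=a-C(r+\sqrt p)$ and $z'=a+\zeta_+/2$. For small $c_1$, we have $a'-k\ge a/2$. By (25), given $S=T$, the variable $B$ is stochastically larger than a gamma variable with shape $a'$ and rate $z'$, conditioned to be at most one. The conditioning event has probability at least $1/2$. Therefore

$$\mathrm E(B^{-k}\mid x,S=T)\le2\Big(\frac{z'}{a'-k}\Big)^k\le\exp\Big\{C\Big(1+\frac{r+|\zeta|}{\sqrt p}\Big)\Big\}. \tag{27}$$

Now compare $(B,S)$ with $(B,S\cup T)$ using the lower bound in (20). The ratio of the model weights in (19) is at most $(Dp)^r/r!\le(eDp/r)^r$, and at most $2^r$ sets $S$ have the same union with $T$.

For $S=\emptyset$ and $B<1$, there is an extra factor $4\tau^{-2}B^{-k}$, which (27) controls. For the atom, $U=\|x_T\|$. We compare it with the total mass of $S=T$, using (26) and $M_T(y)\ge\exp(-C\sqrt r\|x_T\|-Cr)$. Adding the three contributions gives

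$$\mathrm E\big(e^{U^2/2-C\sqrt rU}\mid x\big)\le\exp\{r\log(ep/r)+C(r+|\zeta|/\sqrt p)\}.$$

With $V=(U-C\sqrt r)_+$, the same bound holds for $\mathrm E(e^{V^2/2}\mid x)$ after enlarging the constant on the right. Jensen's and Markov's inequalities, with (18), yield

$$\mathrm E^*V^2\le2r\log(ep/r)+Cs,\qquad \mathrm E^*U^4\le C(1+R_*^2). \tag{28}$$

Thus the last term of (21) has root mean square at most $R_*^{1/2}+C\sqrt s$.

*Step 4: the spike variance.* Integrating the derivative of $B(1-B)P_S$ over $(0,1)$ gives

$$\int_0^1(1-B)\Big(1+\frac{BP_S'}{P_S}\Big)P_S\,dB\le1.$$

Also $B\|x_{S^c}\|^2\le U^2+B(2a+\zeta)$. With $W=C(|S|+\sqrt p)+(U^2+|\zeta|)/2$, (25) therefore gives

$$a\,\mathrm E^*(1-B)^2\le1+\mathrm E^*\{(1-B)W\}.$$

Hence $a\,\mathrm E^*(1-B)^2\le2+\mathrm E^*W^2/a$. By (23) and (28),

$$\mathrm E^*(1-B)^2\le C(p+R_*^2)/p^2. \tag{29}$$

Consequently, by (18),

$$\mathrm E^*\{(1-B)^2\|Z\|^2\}\le2p\,\mathrm E^*(1-B)^2+\mathrm E(\|Z\|^2-2p)_+\le Cs.$$

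Substituting the four steps into (21), we obtain

$$\big(\mathrm E^*\|\tilde\theta-\theta\|^2\big)^{1/2}\le R_*^{1/2}+C\sqrt s, \tag{30}$$

as required. □

*Proof of Corollary 1.* The bound in Theorem 3(b) increases with $R_*$. It gives risk at most $(1+o(1))R_*$ when $R_*\to\infty$ and $R_*=o(p)$.

In case (a), $R_*\le2r\log(ep/r)$. The minimax risk is $(2+o(1))r\log(p/r)$ [Donoho et al. (1992); Johnstone (2019), Chapter 8].

In case (b), put $t=2\log(1/\epsilon)$ and $r_1=p\epsilon t^{-\alpha/2}$. The minimax risk is $(1+o(1))r_1t$ [Donoho and Johnstone (1994)]. Take $r=\#\{i:\theta_i^2>t\}$. Then $2r\log(ep/r)\le2r\log(p/r_1)+2r_1$ and $2\log(p/r_1)\sim t$. Therefore

$$R_*\le(1+o(1))\sum_i\min(\theta_i^2,t)+2r_1\le(1+o(1))\,r_1t.$$

Since $r_1t\to\infty$ and $r_1t=o(p)$, the claim follows. □

### 4.4 Proof of Theorem 4

Part (a) was proved after Lemma 3. For (b), we may assume that $p$ is large, since the risk is less than $p$.

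Fix a subspace in the list, labelled by $*$, and put $\beta=\mathrm{dist}(\theta,E_*)$. Let $Z_l$ be the projection of $Z$ on $E_l+\mathrm{span}(\theta)$, and put

$$Y=\sum_lw_le^{-d_l}e^{\|Z_l\|^2/4},\qquad U=\|\gamma-\sqrt B\theta\|,\qquad \zeta=\|Z\|^2-2a.$$

Then $\mathrm EY\le1$. With $\tilde\theta$ as before, $\|\tilde\theta-\theta\|\le(1-B)\|Z\|+U$. The likelihood of $(B,\gamma)$ is $B^{p/2}e^{-B\|Z\|^2/2}L$, where

$$L=\exp\{-U^2/2+\sqrt B\,Z^T(\gamma-\sqrt B\theta)\}.$$

For $\gamma\in E_l$, the linear term is at most $\|Z_l\|U$ in absolute value. Also $h(\|\gamma\|)\le h(\sqrt B\|\theta\|)e^{\lambda U}$. Maximizing over $U$ gives

$$\int e^{U^2/8}L\,d(\delta_0+G_H)\le C\,h(\sqrt B\|\theta\|)\big(Y^4+e^{\|Z_*\|^2}\big). \tag{31}$$

For a lower bound, write the projection of $\sqrt B\theta$ on $E_*$ as $t_0u_0$, with $u_0$ a unit vector in $E_*$. Consider the points $tu\in E_*$ with $t_0\le t\le t_0+1$ and $\|u-u_0\|\le1/(1+t_0)$. They have $U\le\beta+2$, and the cap of directions has $H_*$-measure at least $\{3(1+t_0)\}^{-d_*}$. Therefore

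$$\int L\,dG_H\ge w_*^4\,h(\sqrt B\|\theta\|)\,(e+\|\theta\|)^{-Cd_*}e^{-(\beta+2)^2-\|Z_*\|^2/2}. \tag{32}$$

Next, $h(\|\theta\|)\le h(\sqrt B\|\theta\|)\le B^{-\lambda\sqrt p/2}h(\|\theta\|)$. For large $p$, the inequality $\log B\le-(1-B)-(1-B)^2/2$ gives

$$\kappa+\int_0^1B^{a-1-\lambda\sqrt p/2}e^{(1-B)(a+\zeta/2)+a(1-B)^2/8}dB\le Cp^{-1/2}e^{C\zeta^2/p}.$$

Use this and (31) in the numerator of the posterior, and (26) and (32) in the denominator. We obtain

$$\log\mathrm E\big(e^{\{U^2+a(1-B)^2\}/8}\mid x\big)\le C\Big\{\beta^2+\log\frac1{w_*}+d_*\log(e+\|\theta\|)+\|Z_*\|^2+\log(1+Y)+\frac{\zeta^2}p\Big\}.$$

The last three terms have total expectation at most $Cd_*$. Jensen's inequality now bounds $\mathrm E^*\{U^2+p(1-B)^2\}$ by the required quantity. The inequality $(1-B)^2\|Z\|^2\le2p(1-B)^2+(\|Z\|^2-2p)_+$ finishes the proof. □

### 4.5 Proof of Theorem 5

(a) Use the notation of Section 4.3. If $s\le c_1p$, then (18), (29) and (30) give

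$$\bar R(\theta,\pi_G)=\mathrm E^*\|\tilde\theta-\theta\|^2+p\,\mathrm E^*(1-B)\le C(R_*+\sqrt p).$$

Suppose $s>c_1p$. The trace of the posterior covariance is $\mathrm{div}\,\hat\theta^{BMA}$, whose mean is $\mathrm E\{Z^T(\hat\theta^{BMA}-\theta)\}\le p$. So $\bar R\le2p\le Cs\le C(1+R_*)$.

(b) Let $\hat\theta$ be the posterior mean. Put $v=16/\sqrt p\le1$, and let $P_v=N(0,(1+v)I_p)$, with expectation $\mathrm E_v$. Under the prior $N(0,vI_p)$, the James–Stein estimator exceeds the Bayes risk by $2/(1+v)$. By domination, $\varepsilon(x)=\hat\theta-vx/(1+v)$ satisfies $\mathrm E_v\|\varepsilon\|^2\le2$.

Let $\chi$ be the radial function that equals one for $\|x\|\le\sqrt{(1+v)p}$ and decreases linearly to zero over the next unit of radius. Then $\mathrm E_v\chi\ge1/2$. Integration by parts gives

$$\mathrm E_v(\chi\,\mathrm{div}\,\hat\theta)=\frac{pv}{1+v}\,\mathrm E_v\chi+\mathrm E_v\Big\{\varepsilon^T\Big(\frac{\chi x}{1+v}-\nabla\chi\Big)\Big\}\ge4\sqrt p-\sqrt2(\sqrt p+1)\ge\sqrt p.$$

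On the support of $\chi$, we have $\log(dP_v/dP_0)\le pv^2/4+3v\sqrt p/2=88$. Finally, $\mathrm{div}\,\hat\theta$ is the trace of the posterior covariance and is nonnegative. Hence $\bar R(0,\pi)\ge\mathrm E_0\,\mathrm{div}\,\hat\theta\ge e^{-88}\sqrt p$. □
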